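# How many serious steps does an incremental bundle method need for nonsmooth convex semi-infinite programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** In semi-infinite programming, finding one violated constraint is often much cheaper than proving that none exists. Incremental bundle methods therefore solve the inner maximization problem completely only at serious steps. We determine how the number of oracle calls depends on the number $k$ of complete solutions, when every other inner call returns an arbitrary constraint that exceeds a chosen threshold. The data are convex and Lipschitz, and the accuracy $\varepsilon$ is small. For fixed $k$ and dimension $n\ge\varepsilon^{-2}$, the optimal deterministic count has order
$$\varepsilon^{-2/(1-3^{-k})}\,\lambda^{\frac23\cdot\frac{3^k-3}{3^k-1}},\qquad \lambda=1+\ln\min\{\Lambda,1/\varepsilon\},$$
where $\Lambda\in[2,\infty]$ bounds a Lagrange multiplier. We also find the order in every dimension $n>k$. It is $n\varepsilon^{-1/k}$ when $n\le\varepsilon^{-2/k}$. For fixed finite $\Lambda$ and $n\ge\varepsilon^{-2}$, the classical count $O(\varepsilon^{-2})$ is attainable exactly when $k\ge\log_3\ln(1/\varepsilon)-O(1)$, with or without randomization. The upper bounds come from a level bundle method applied to a weighted improvement function.

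**Keywords** Semi-infinite programming · Bundle method · Partially inexact oracle · Improvement function · Oracle complexity

## 1 Introduction

Semi-infinite programs (SIPs) model decisions that must be admissible for every value of a parameter. In distributionally robust optimization, for example, the parameter is a probability distribution [11]. A heuristic can often find a distribution that violates the constraint. Proving that there is none requires the global solution of a moment problem. This paper asks how many such proofs an algorithm needs.

We consider the problem
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x,y)\le0\ \ \forall y\in Y \tag{1.1}$$
under the following conditions:

- $X\subset\mathbb R^n$ is compact and convex, $Y$ is compact, and (1.1) is feasible.
- $f$ and all $c(\cdot,y)$ are convex and Lipschitz with a common constant.
- $c(x,\cdot)$ is upper semicontinuous for each $x\in X$.

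The evaluation of $h(x):=\max_{y\in Y}c(x,y)$ is called the inner subproblem, and existing methods use it in three ways. Cutting plane and adaptive discretization methods solve it at every iteration, exactly [2] or approximately [13, 16]. Exchange methods such as [18] accept any sufficiently violated index, so they need a complete solution only on termination. Incremental bundle methods lie between these extremes. They were developed for min-max problems in [6, 7], and treated through partially inexact and on-demand oracles in [5, 9, 17].

Pang, Lv and Wang [14] brought the incremental approach to (1.1) by means of the improvement function
$$H_{\hat x}(x)=\max\{f(x)-f(\hat x),\,h(x)\}. \tag{1.2}$$
In their method one violated constraint is enough for a null step. A serious step moves the center $\hat x$ and requires the value of $h$ within a given accuracy. The saving thus depends on serious steps being rare. How rare can they be, and at what price in null steps?

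The works on incremental methods prove convergence and, for level methods, bounds on the total number of iterations. We know of no lower bound on the number of serious steps in them. If every call may be complete, the optimal count in high dimension has order $\varepsilon^{-2}$ [3, 12]. The closest result on expensive calls that we know is due to Braun, Pokutta and Zink [4, Corollary 4.3]. Their lazy conditional gradient method keeps its rate with $O(\log(1/\varepsilon))$ negative answers from a weak separation oracle.

We prove matching upper and lower bounds for normalized data and small $\varepsilon$.

- For fixed $k$, Theorem 6.1 gives the deterministic complexity up to a constant, for all $n>k$ and all multiplier bounds $\Lambda\in[2,\infty]$. For $n\ge\varepsilon^{-2}$, one, two and three serious steps cost $\varepsilon^{-3}$, $\varepsilon^{-9/4}\lambda^{1/2}$ and $\varepsilon^{-27/13}\lambda^{8/13}$ calls, with $\lambda$ as in the abstract. The case $\Lambda=\infty$ needs no constraint qualification.
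- For fixed finite $\Lambda$ and $n\ge\varepsilon^{-2}$, Theorem 6.2 gives the order $\varepsilon^{-2/(1-3^{-k})}$ uniformly in $k$, also for randomized methods. This yields the threshold $\log_3\ln(1/\varepsilon)$.

Several tools are borrowed. The projection estimate is that of level methods [10], and secant estimates for the value function appear in [1]. The tolerance schedules resemble those of the egg-dropping puzzle and of batched bandits [15]. The lower bounds build on resisting oracles [12] and on sign guessing [3].

Section 2 defines the oracle and the bundle. Section 3 presents the method, and Sect. 4 counts its steps. Section 5 constructs hard problems. Section 6 combines these estimates.

## 2 Preliminaries

### 2.1 Concepts

After scaling, we assume that $X$ has Euclidean diameter at most $1$, that $f$ and $c(\cdot,y)$ are $1$-Lipschitz, and that all returned subgradients have norm at most $1$. Let $f^*$ be the optimal value and write $s_+=\max\{s,0\}$.

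For $\Lambda\in[2,\infty]$, let $\mathcal P(n,\Lambda)$ be the class of such problems with
$$f^*\le f(x)+\Lambda\,h(x)_+\qquad\forall x\in X. \tag{2.1}$$
No condition is imposed when $\Lambda=\infty$. Inequality (2.1) holds if the constraint $h\le0$ has a Lagrange multiplier not exceeding $\Lambda$. This is so if some $\bar x\in X$ has $h(\bar x)\le-1/\Lambda$.

Let $0<\varepsilon<1$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$. Throughout,
$$\lambda:=1+\ln\min\{\Lambda,1/\varepsilon\}.$$

We shall use Grünbaum's theorem [8]: a halfspace that does not contain the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

### 2.2 Oracle for the inner subproblem

An *objective call* at $x\in X$ returns $f(x)$ and a subgradient. An *inner call* specifies $x\in X$ and a threshold $\ell\in(-\infty,\infty]$. It has two possible outcomes.

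- If $h(x)>\ell$, the oracle returns a *cut*: some $y$ with $c(x,y)>\ell$, together with this value and a subgradient of $c(\cdot,y)$ at $x$.
- If $h(x)\le\ell$, it returns a *complete answer*: a maximizer $y$, the value $h(x)$ and a subgradient of $c(\cdot,y)$ at $x$.

The choices left to the oracle are arbitrary and may depend on earlier calls. This is the partially inexact oracle of [9], applied to $h$. The threshold $\ell=\infty$ requests an exact inner maximization.

**Definition 2.1** A *$k$-method* receives at most $k$ complete answers and outputs an $\varepsilon$-solution, for every problem in $\mathcal P(n,\Lambda)$ and every oracle as above. It knows $X,\Lambda,\varepsilon$ and $k$. A randomized $k$-method must always respect the limit $k$, and must succeed with probability at least $2/3$. We write $N_k(n,\Lambda,\varepsilon)$ for the least worst-case number of calls of a deterministic $k$-method.

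### 2.3 Bundle information

Let $\check f$ and $\check h$ be the maxima of the stored linearizations of $f$ and of the functions $c(\cdot,y)$. An empty maximum is $-\infty$. Then $\check f\le f$ and $\check h\le h$ on $X$.

We modify (1.2) in two ways. The value $f(\hat x)$ is replaced by a lower bound $\tau$ for $f^*$, and the two terms receive separate tolerances $D,\ell>0$. The resulting model and its level sets are
$$\mathcal M(x)=\max\Big\{\frac{\check f(x)-\tau}{D},\ \frac{\check h(x)}{\ell}\Big\},\qquad S_s=\{x\in X:\mathcal M(x)\le s\}. \tag{2.2}$$

## 3 An incremental level bundle method with $k$ serious steps

The method has $k$ stages, each ending with a serious step. Its parameters satisfy
$$1\ge M_1\ge\ell_1\ge M_2\ge\ell_2\ge\dots\ge M_k=\ell_k=\varepsilon. \tag{3.1}$$
In stage $i$, the earlier centers $\hat x^1,\dots,\hat x^{i-1}$ define
$$\mu_i(s):=\max\Big\{1,\ \max_{m<i}\frac{s-f(\hat x^m)}{\ell_m}\Big\}. \tag{3.2}$$
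Each stage uses one of the two rules in Step 2 throughout.

**Algorithm 1**

**Step 0 (Initialization).** Choose $x\in X$. Set $\tau:=f(x)-1$ and $i:=1$, with an empty bundle.

**Step 1 (Level test).** Set $D:=M_i\mu_i(\tau)$ if $i<k$, and $D:=\varepsilon$ if $i=k$. Form (2.2) with $\ell=\ell_i$. If $S_{1/2}=\emptyset$, *raise* $\tau$ to $\tau+\frac12M_i\mu_i(\tau)$ and repeat Step 1.

**Step 2 (Trial point).** Replace $x$ by its projection onto $S_{1/2}$ (projection rule), or by the centroid of $S_1$ (centroid rule).

**Step 3 (Null step).** If $f(x)>\tau+D$, store the linearization of $f$ at $x$ and go to Step 1. Otherwise make the inner call $(x,\ell_i)$. If it returns a cut, store the corresponding linearization and go to Step 1.

**Step 4 (Serious step).** Set $\hat x^i:=x$. If $i=k$, output $x$. Otherwise increase $i$ by one and go to Step 1.

The number $\mu_i(\tau)$ is a secant estimate of the multiplier. It allows longer raises where a small constraint violation permits a large decrease of $f$. Volumes and centroids are taken in the affine hull of $X$. From a complete answer, the method uses only the inequality $h(\hat x^i)\le\ell_i$.

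## 4 Convergence results

We show that $\tau$ remains a lower bound, and then count raises and trial points.

**Lemma 4.1** *Throughout Algorithm 1, $f^*-2\le\tau\le f^*$.*

*Proof* The bounds hold initially because $f$ varies by at most $1$ on $X$. Consider a raise, put $\mu=\mu_i(\tau)$, and let $x^*$ solve (1.1).

If $i<k$ or $\mu=1$, then $D=M_i\mu$. Since $\check h(x^*)\le0$ and $x^*\notin S_{1/2}$, we have $f^*\ge\check f(x^*)>\tau+M_i\mu/2$.

Otherwise $i=k$ and $\mu=(\tau-f(\hat x^m))/\ell_m$ for some $m<k$. Put $\theta=\varepsilon/(2\ell_m)\le1/2$ and $z=(1-\theta)x^*+\theta\hat x^m$. Then $h(z)\le\varepsilon/2$, so $z\notin S_{1/2}$ forces $f(z)>\tau$. By convexity,
$$(1-\theta)(f^*-\tau)>\theta(\tau-f(\hat x^m))=\varepsilon\mu/2 .$$
In both cases the raised value is below $f^*$. □

**Lemma 4.2** *Stage $i$ contains at most $L_i$ raises, where*
$$L_1=\frac4{M_1},\qquad L_i=\frac{3(M_{i-1}+\lambda\ell_{i-1})}{M_i}\quad(i\ge2).$$

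*Proof* For $i=1$, use Lemma 4.1 and $\mu_1\equiv1$. Let $i\ge2$. By (3.1), $\mu_i$ is nondecreasing and $1/M_i$-Lipschitz. A raise from $\tau$ to $\tau^+$ therefore satisfies
$$\mu_i(\tau^+)\le\tfrac32\mu_i(\tau),\qquad\int_\tau^{\tau^+}\frac{ds}{\mu_i(s)}\ge\frac{M_i}3. \tag{4.1}$$

Let $\tau_0$ be the value of $\tau$ when the stage begins, and put $\hat f=f(\hat x^{i-1})$. Step 3 gives $\hat f\le\tau_0+M_{i-1}\mu_{i-1}(\tau_0)$. Also $\mu_i(s)\ge\mu_{i-1}(\tau_0)$ for $s\ge\tau_0$. Hence the range $\tau_0\le s\le\hat f$ contributes at most $M_{i-1}$ to the integral of $1/\mu_i$.

For $s\ge\hat f$ we have $\mu_i(s)\ge\max\{1,(s-\hat f)/\ell_{i-1}\}$. By (2.1) and the normalization,
$$f^*-\hat f\le\min\{\Lambda\ell_{i-1},1\}\le\ell_{i-1}\min\{\Lambda,1/\varepsilon\}.$$
So the range $\hat f\le s\le f^*$ contributes at most $\lambda\ell_{i-1}$. It follows that
$$\int_{\tau_0}^{f^*}\frac{ds}{\mu_i(s)}\le M_{i-1}+\lambda\ell_{i-1}.$$
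Now use (4.1) and Lemma 4.1. □

**Lemma 4.3** *The number of trial points in stage $i$ is at most*

(i) *$5(L_i+1)\ell_i^{-2}$ under the projection rule;*

(ii) *$5n\big(L_i+\ln(2/\ell_i)\big)$ under the centroid rule.*

*Proof* Write $\ell=\ell_i$, and note that $D\ge\ell$.

(i) Let $x^1,\dots,x^q$ be consecutive trial points with no raise between them. Their sets $S_{1/2}$ are nested, so all contain $x^q$. For $p<q$, the linearization stored at $x^p$ is larger at $x^p$ than at $x^{p+1}$ by more than $\ell/2$. Thus $\|x^{p+1}-x^p\|>\ell/2$. The projection inequality gives
$$\|x^{p+1}-x^q\|^2\le\|x^p-x^q\|^2-\ell^2/4 .$$
Hence $q\le1+4\ell^{-2}\le5\ell^{-2}$. There are at most $L_i+1$ such groups of points.

(ii) Let $V_p$ be the volume of $S_1$ at the $p$th trial point of the stage. At that moment there is a point $z\in S_{1/2}$, and $z+\frac\ell2(X-z)\subset S_1$. Therefore
$$(\ell/2)^n\operatorname{vol}X\le V_p\le\operatorname{vol}X. \tag{4.2}$$
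If no raise precedes the next trial point, Grünbaum's theorem gives $V_{p+1}\le(1-1/e)V_p$.

Suppose instead that $q\ge1$ raises intervene. Let $\tau,D,\check f,\check h,S_1$ refer to the $p$th trial point, and put $v=\tau+D$ and $G=M_i\mu_i(\tau)$. We claim that some $z'\in X$ satisfies
$$\check f(z')\le v-G/2,\qquad\check h(z')\le\ell. \tag{4.3}$$
If $D=G$, take $z'=z$. Otherwise $i=k$. With $m$ and $\theta$ as in Lemma 4.1, take $z'=(1-\theta)z+\theta\hat x^m$. Then $\check h(z')\le\varepsilon$ and $\check f(z')\le\tau+\varepsilon/2-G/2$, which proves the claim.

Let $v^+$ be the value of $\tau+D$ after the raises. By (4.1), which also holds for $i=1$,
$$0\le v^+-v\le G\big(2(3/2)^q-1\big).$$
Put $\rho=1+2(v^+-v)/G\le6^q$. Every $x$ in the new set $S_1$ satisfies $\check f(x)\le v^+$ and $\check h(x)\le\ell$. By (4.3) and convexity, $z'+(x-z')/\rho$ lies in the old set $S_1$. Hence $V_{p+1}\le6^{nq}V_p$.

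If there are $T$ trial points, at least $T-1-L_i$ transitions involve no raise. From (4.2),
$$(T-1-L_i)\ln\frac e{e-1}\le nL_i\ln6+n\ln\frac2\ell ,$$
and (ii) follows. □

**Theorem 4.1** *For every problem in $\mathcal P(n,\Lambda)$, Algorithm 1 stops at an $\varepsilon$-solution after exactly $k$ complete answers. It makes one initial call and at most two calls per trial point. The trial points obey the bounds of Lemma 4.3.*

*Proof* Every stage is finite by Lemmas 4.2 and 4.3, and contains exactly one complete answer. The output satisfies $h(x)\le\varepsilon$ and $f(x)\le\tau+\varepsilon\le f^*+\varepsilon$. □

## 5 Lower bound results

All problems in this section have finitely many affine constraints. The variable is $x=(u,t)$ with $u=(u^1,\dots,u^k)$. The objective is $f=t$, and
$$X=\prod_{i=1}^k[-w_i,w_i]^{d_i}\times[0,\tfrac12],$$
padded with zero coordinates if necessary. This set is admissible when
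$$\sum_i d_i\le n-1,\qquad\sum_i d_iw_i^2\le\frac3{16}. \tag{5.1}$$
Only inner calls are counted.

The two main proofs end in the same way. We construct problems (P) and (P′) with no common $\varepsilon$-solution, where (P′) is (P) with one more constraint. They give identical answers until the method stops or receives its $k$th complete answer. Any later call on (P) must be answered by a cut, and that cut is also valid for (P′). The method then has the same output on both problems, and fails on one.

### 5.1 Deterministic methods

**Lemma 5.1** *Put $m_0=1$ and $\Delta_0=1/4$. For $1\le i\le k$, let $m_i,d_i$ be positive integers and $w_i=6\Delta_i>0$. Assume (5.1) and*
$$\Delta_{i-1}\ge12\cdot2^{m_i}\Delta_i,\qquad\Delta_k\ge3\varepsilon,\qquad2^{1+\sum_i(m_i-1)}\le\Lambda. \tag{5.2}$$
*Then*
$$N_k(n,\Lambda,\varepsilon)\ge\min_{1\le i\le k}\frac{d_i\,m_{i-1}\Delta_{i-1}}{24\,m_i\Delta_i}.$$

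*Proof* Suppose that a $k$-method always makes fewer calls. We create the constraints while answering it.

*Segments and windows.* A *segment* of order $i$ and slope $\alpha\in(0,\frac12]$ is an interval of the $t$-axis of length $\Delta_i/\alpha$. If its right end is $b$, its *roof* is the function $\alpha(b-t)_+$.

A *window* of order $i$ at $(a,\alpha)$ consists of $m_i$ consecutive segments of order $i$, starting at $a$. It is *steep* if all slopes equal $\alpha$. It is *flat* if the slopes are $\alpha,\alpha/2,\dots,2^{1-m_i}\alpha$. The $p$th segment of a flat window ends at $a+(2^p-1)\Delta_i/\alpha$. Consequently:

(W1) Both kinds of window end before $a+2^{m_i}\Delta_i/\alpha$.

(W2) Every roof of a flat window is at most $2\Delta_i+\alpha(a-t)_+$.

(W3) Every roof of a steep window vanishes for $t\ge a+m_i\Delta_i/\alpha$.

*The oracle.* Phase $i\le k$ consists of the calls made after exactly $i-1$ complete answers. It uses a window of order $i-1$. The first window is the segment $[0,\frac12]$ with slope $\frac12$. Initially the only constraint function is the constant $0$.

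In each segment of the window, with slope $\alpha$ and right end $b$, mark $\lfloor\Delta_{i-1}/(12m_i\Delta_i)\rfloor\ge1$ *positions*. They start at the left end and have spacing $6m_i\Delta_i/\alpha$. Every position $a$ satisfies
$$b-a\ge\frac{\Delta_{i-1}}{2\alpha}\ge\frac{6\cdot2^{m_i}\Delta_i}\alpha. \tag{5.3}$$
The oracle visits the positions from left to right and spends $d_i$ calls at each. The window has at least $m_{i-1}\Delta_{i-1}/(24m_i\Delta_i)$ positions, so they never run out.

Let $(\tilde u,\tilde t,\ell)$ be the $r$th call at position $a$, in a segment of slope $\alpha$. The oracle picks $\sigma=\pm1$ with $\sigma\tilde u^i_r\ge0$ and creates the two constraint functions
$$3\Delta_i+\alpha(a-t)+\tfrac12\sigma u^i_r,\qquad3\Delta_i+\frac\alpha{m_i}(a-t)+\tfrac12\sigma u^i_r. \tag{5.4}$$
It returns a function that is largest at $(\tilde u,\tilde t)$ among all those created so far. The answer is declared complete if that value is at most $\ell$, and is a cut otherwise.

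After a complete answer, the oracle opens a window of order $i$ at $(a,\alpha)$. This window is flat if $\tilde t\le a+m_i\Delta_i/\alpha$, and steep otherwise.

*Consistency.* On $X$, both functions (5.4) are at most
$$\big(6m_i\Delta_i+\alpha(a-t)\big)_+ . \tag{5.5}$$
By (5.3), they lie below the roof of the current segment. By (W1) and (5.3), so do all roofs of a newly opened window. Hence every function created after a complete answer lies below some roof of the window opened at that answer.

If this window is flat, one of the functions (5.4) is at least $2\Delta_i+\alpha(a-\tilde t)_+$ at the call point. By (W2), no later function exceeds it there. If the window is steep, its roofs vanish at $\tilde t$ by (W3), so no later function exceeds the constant $0$ there. Thus every complete answer remains correct. Cuts remain correct because no constraint is removed.

*The two problems.* Let $a$ and $\alpha$ be the current position and slope when the method stops or receives its $k$th complete answer. Define (P) by adding the function $\alpha(a-t)$. Define (P′) by adding $\Delta_k+\alpha(a-t)$ as well. By (5.3), both functions lie below the current roof. If the $k$th complete answer has arrived, they also lie below the first roof of the window just opened. All answers are therefore correct for both problems.

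At the final position of each phase, each coordinate $u_r^i$ was used at most once. Give it the value $-\sigma w_i$, with the sign $\sigma$ chosen there, and set the other coordinates to zero. The functions (5.4) created at these positions are then nonpositive for $t\ge a$. Those created at other positions are nonpositive for $t\ge a$ by (5.5), since the oracle then moved right by at least the spacing.

Hence (P) has optimal value $a$, and (P′) has optimal value $a+\Delta_k/\alpha\le\frac12$. The last added constraint shows that (2.1) holds with multiplier $1/\alpha$. By (5.2), $1/\alpha\le\Lambda$, so both problems belong to $\mathcal P(n,\Lambda)$.

An $\varepsilon$-solution of (P) has $t\le a+\varepsilon$. One of (P′) has $\alpha(t-a)\ge2\varepsilon$. No point does both, which is a contradiction. □

*Remark 1* The bound persists if Slater's condition is imposed. Subtract $\varepsilon$ from all constraint functions. Formerly feasible points become strictly feasible, and (2.1) survives because $\delta\mapsto\min\{f:h\le\delta\}$ is convex. An $\varepsilon$-solution of (P) still has $t\le a+\varepsilon$, while one of (P′) has $t\ge a+2\varepsilon$.

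### 5.2 Randomized methods

**Lemma 5.2** *Assume (5.1), $d_i\ge1$, $w_0\le\frac12$, $w_i\le w_{i-1}/3$ and $w_k\ge4\varepsilon$. Put $J_i=\lfloor w_{i-1}/(3w_i)\rfloor$. If a randomized $k$-method for $\mathcal P(n,2)$ makes at most $N$ inner calls, then*
$$\sum_{i=1}^k\Big(\frac{4N}{d_iJ_i}+N2^{-d_i/2}\Big)\ge\frac13 .$$

*Proof* Draw $\theta_i\in\{1,\dots,J_i\}$ and signs $\sigma_{ijr}$, for $j\le J_i$ and $r\le d_i$, independently and uniformly. Set
$$b_0=0,\qquad\beta_{ij}=b_{i-1}+2jw_i,\qquad b_i=\beta_{i\theta_i}-w_i .$$
*Block* $(i,j)$ consists of the functions $\frac12(\beta_{ij}+\sigma_{ijr}u^i_r-t)$, $r\le d_i$. *Layer* $i$ consists of the blocks with $j\le\theta_i$. Problem (P) contains all $k$ layers, followed by $\frac12(b_k-t)$. Problem (P′) has the further function $\frac12(b_k+w_k-t)$.

The $b_i$ increase with $i$. At $u^i_r=-w_i\sigma_{i\theta_ir}$, all functions of layer $i$ are at most $\frac12(b_i-t)$. Moreover, $(2J_i+1)w_i\le w_{i-1}$. This gives $b_k+w_k\le w_0$, and
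$$\text{every function after layer } i \text{ is at most }\tfrac12(\beta_{i\theta_i}-t)\text{ on }X. \tag{5.6}$$
The optimal values are thus $b_k$ and $b_k+w_k$. Both problems lie in $\mathcal P(n,2)$, and they have no common $\varepsilon$-solution.

The oracle scans the functions in lexicographic order and returns the first that exceeds the threshold. If there is none, it returns the first maximizer.

Define an auxiliary run in which phase $i$, as in Lemma 5.1, is answered from layers $1,\dots,i$ only. All runs are truncated after $N$ calls. Say that a call *hits* block $(i,j)$ if $\sigma_{ijr}u^i_r<0$ for all $r$. Let $\mathcal E_i$ be the event that some call in phase $i$ of the auxiliary run hits $(i,\theta_i)$.

If no $\mathcal E_i$ occurs, (5.6) shows that the auxiliary answers are the true answers for both problems. The method then fails on one of them. Its average success probability is therefore at most $\frac12+\frac12\sum_i\Pr(\mathcal E_i)$. It remains to bound $\Pr(\mathcal E_i)$.

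Condition on the random choices of the method and on the layers before $i$. These determine the auxiliary run up to the start of phase $i$. From there, define a reference run in which layer $i$ contains all $J_i$ blocks, stopping at the next complete answer. This run is independent of $\theta_i$, and the calls of phase $i$ form an initial part of its calls. Hence $\Pr(\mathcal E_i)$ is at most $1/J_i$ times the expected number of blocks $(i,j)$ hit in the reference run.

During a scan, disclose a sign only if its function exceeds the threshold for at least one value of that sign. Undisclosed signs remain independent and uniform. Each new disclosure ends the scan with probability at least $\frac12$. So at most $2N$ signs are disclosed in expectation, and the expected number of blocks with more than $d_i/2$ disclosed signs is at most $4N/d_i$.

Any other block is hit by a given call with conditional probability at most $2^{-d_i/2}$. Thus $\Pr(\mathcal E_i)\le4N/(d_iJ_i)+N2^{-d_i/2}$. □

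The next bound is classical [3, 12]. We include a proof for our oracle.

**Lemma 5.3** *Let $\varepsilon\le1/10$, $n\ge\varepsilon^{-2}$ and $d=\lfloor\varepsilon^{-2}/100\rfloor$. For every $k$, a randomized $k$-method for $\mathcal P(n,2)$ needs at least $d/6$ inner calls.*

*Proof* Take $w=4\varepsilon$, $X=[-w,w]^d\times[0,\frac12]$, and the functions $\frac12(w+\sigma_ru_r-t)$ with uniform random signs. Then $f^*=0$, and an $\varepsilon$-solution has $\sigma_ru_r<0$ for all $r$.

The oracle always returns a maximizer. To find one, it inspects the signs in order of decreasing $|u_r|$ until $\sigma_ru_r\ge0$ or all signs are known. This discloses at most two new signs per call in expectation. After $N$ calls, all signs are known with probability at most $2N/d$. Otherwise the output succeeds with probability at most $\frac12$. Hence $\frac23\le\frac12+N/d$. □

## 6 Complexity results

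We choose the parameters so that all stages have equal cost. Let $M_0=1$ and $M_k=\ell_k=\varepsilon$, and put $\ell_i=M_i/\lambda$ for $1\le i<k$. Write
$$\rho_i=M_{i-1}/M_i,\qquad\nu_i=\min\{n,\ell_i^{-2}\}.$$
Define $M_1,\dots,M_{k-1}$ and $W$ by
$$\rho_1\nu_1=\dots=\rho_k\nu_k=W. \tag{6.1}$$
The positive solution exists and is unique. Indeed, for given $W$ the first $k-1$ equations determine $M_1,\dots,M_{k-1}$ in turn, as continuous decreasing functions of $W$. The last equation then has exactly one root.

**Lemma 6.1** *If $\lambda\le\varepsilon^{-1/2}$, then $\rho_i\ge\varepsilon^{-3^{-k}/2}$ for all $i$.*

*Proof* Put $R_i=\max\{1,\rho_i\}$. The quotient $\rho_{i-1}/\rho_i=\nu_i/\nu_{i-1}$ lies between $1$ and $(\ell_{i-1}/\ell_i)^2$. Also, $\ell_{i-1}/\ell_i$ equals $\rho_i$ for $1<i<k$, and equals $\rho_k/\lambda$ for $i=k>1$. It follows that
$$R_{i-1}\le R_i^3,\qquad R_i\le R_{i-1}\ \ (i<k),\qquad R_k\le\lambda R_{k-1}.$$
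For each $i$, we obtain $1/\varepsilon=\prod_j\rho_j\le\lambda R_i^{3^k}$. The claim follows. □

**Theorem 6.1** *For each $k\ge1$ there are constants $c_k,C_k,\varepsilon_k>0$ such that, for all $\varepsilon\le\varepsilon_k$, $n>k$ and $\Lambda\in[2,\infty]$,*
$$c_kW\le N_k(n,\Lambda,\varepsilon)\le C_kW .$$
*In particular, $N_k$ has the order of*
$$W=\begin{cases}\varepsilon^{-2/(1-3^{-k})}\,\lambda^{\frac23\cdot\frac{3^k-3}{3^k-1}}&\text{if }n\ge\varepsilon^{-2},\\[4pt] n\,\varepsilon^{-1/k}&\text{if }n\le\varepsilon^{-2/k}.\end{cases}$$

*Proof* Since $\lambda\le1+\ln(1/\varepsilon)$, Lemma 6.1 applies for small $\varepsilon$. It gives $\rho_i\ge\max\{\lambda,\ln(2/\varepsilon)\}$ once $\varepsilon_k$ is small enough. In particular, (3.1) holds.

*Upper bound.* Use the projection rule when $\ell_i^{-2}\le n$, and the centroid rule otherwise. Lemma 4.2 gives $L_i\le6\rho_i$. By Lemma 4.3, each stage has at most $35\rho_i\nu_i=35W$ trial points.

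*Lower bound.* Put
$$\gamma=3^{-k}/4,\qquad m=\max\{1,\lfloor\gamma\lambda\rfloor\},\qquad\kappa=\frac{\gamma^2}{36\cdot384\,k}.$$
We apply Lemma 5.1 with $m_i=m$ for $1\le i<k$, with $m_k=1$, and with
$$\Delta_i=3M_i/m_i,\qquad d_i=\max\{1,\lfloor\kappa\nu_i\rfloor\}\qquad(1\le i\le k).$$

First, $\sum_id_i\le\max\{k,n/2\}\le n-1$. Next, $m\ge\gamma\lambda/2$ gives $\Delta_i\le6\ell_i/\gamma$. Therefore
$$\sum_id_i\Delta_i^2\le\frac1{384}+9kM_1^2\le\frac1{192}$$
for small $\varepsilon$, by Lemma 6.1. This proves (5.1).

We have $\Delta_k=3\varepsilon$, $\Delta_{i-1}/\Delta_i\ge\rho_i/(12m)$ and $2^m\le2(e/\varepsilon)^\gamma$. Since $\rho_i\ge\varepsilon^{-2\gamma}$, the first condition in (5.2) holds for small $\varepsilon$. The last condition is immediate if $m=1$. If $m\ge2$, its exponent is at most $km\le\lambda/12$, and $2^{\lambda/12}\le(e\Lambda)^{1/12}\le\Lambda$.

Finally, $d_i\ge\kappa\nu_i/2$ and $m_{i-1}\Delta_{i-1}/(m_i\Delta_i)\ge\rho_i/12$. Lemma 5.1 yields $N_k\ge\kappa W/576$.

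*The two formulas.* If $n\ge\varepsilon^{-2}$, then $\nu_i=\ell_i^{-2}$ for all $i$. Equations (6.1) become $M_i^3=\lambda^2M_{i-1}/W$ for $i<k$, and $W=M_{k-1}\varepsilon^{-3}$. With $b=(1-3^{1-k})/2$, this gives $M_{k-1}=(\lambda^2/W)^b$. Hence $W^{1+b}=\lambda^{2b}\varepsilon^{-3}$, which is the first formula.

If $n\le\varepsilon^{-2/k}$, then $M_i=\varepsilon^{i/k}$ solves (6.1) with $\nu_i=n$. □

The next theorem allows $k$ to grow as $\varepsilon$ decreases.

**Theorem 6.2** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $k\ge1$, $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $\Lambda\in[2,\infty]$,*
$$c\,\varepsilon^{-2/(1-3^{-k})}\le N_k(n,\Lambda,\varepsilon)\le C\lambda\,\varepsilon^{-2/(1-3^{-k})}.$$
*The lower bound also holds for randomized $k$-methods. The upper bound is attained without knowledge of $\Lambda$. For fixed $\Lambda<\infty$, the count $O(\varepsilon^{-2})$ is attainable if and only if $k\ge\log_3\ln(1/\varepsilon)-O(1)$.*

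*Proof* Put
$$q=\varepsilon^{-1/(3^k-1)},\qquad U=\varepsilon^{-2}q^2=\varepsilon^{-2/(1-3^{-k})},\qquad E_j=\varepsilon q^{3^j-1}\quad(0\le j\le k).$$
Then $E_0=\varepsilon$ and $E_k=1$. For $j<k$,
$$E_{j+1}/E_j^3=U,\qquad E_{j+1}/E_j\ge q^2,\qquad E_j\le\varepsilon^{2/3}.$$

*Upper bound.* Take as tolerances $M_i=\ell_i$ those numbers $2^jE_j$ that are below $1$, in decreasing order. There are at most $k$ of them. Use the projection rule. By Lemmas 4.2 and 4.3, the stage with tolerance $2^jE_j$ has at most
$$35\lambda\,\frac{2^{j+1}E_{j+1}}{(2^jE_j)^3}=70\lambda\,4^{-j}U$$
trial points. This includes the first stage, for which $2^{j+1}E_{j+1}\ge1$. Summing over $j$ gives the bound.

*Lower bound.* If $q<6$, then $U<36\varepsilon^{-2}$ and Lemma 5.3 applies. If $q\ge6$, set
$$w_{k-j}=4\cdot12^{-j}E_j\quad(0\le j\le k),\qquad d_{k-j}=\lfloor2^{-j-4}w_{k-j}^{-2}\rfloor\quad(0\le j<k).$$
Then $w_0\le\frac13$, $w_k=4\varepsilon$ and $w_i\le w_{i-1}/3$. Also $\sum_id_iw_i^2\le\frac18$ and $\sum_id_i\le\varepsilon^{-2}/128$. For small $\varepsilon$ and an absolute constant $c'>0$,
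$$d_{k-j}\ge2^{-9}\,72^j\varepsilon^{-4/3},\qquad d_{k-j}J_{k-j}\ge c'\,72^jU .$$
So Lemma 5.2 applies. If $N\le U\le\varepsilon^{-3}$, then $\sum_iN2^{-d_i/2}\le\frac16$ for small $\varepsilon$, uniformly in $k$. Hence $\sum_i4N/(d_iJ_i)\ge\frac16$, which gives $N\ge cU$.

The last assertion follows from $\varepsilon^2U=\exp\big(2\ln(1/\varepsilon)/(3^k-1)\big)$. □

Table 1 lists the first cases of Theorem 6.1.

**Table 1** Optimal order of the number of calls for deterministic $k$-methods

| $k$ | $n\ge\varepsilon^{-2}$ | $k<n\le\varepsilon^{-2/k}$ |
|---|---|---|
| 1 | $\varepsilon^{-3}$ | $n\varepsilon^{-1}$ |
| 2 | $\varepsilon^{-9/4}\lambda^{1/2}$ | $n\varepsilon^{-1/2}$ |
| 3 | $\varepsilon^{-27/13}\lambda^{8/13}$ | $n\varepsilon^{-1/3}$ |
| 4 | $\varepsilon^{-81/40}\lambda^{13/20}$ | $n\varepsilon^{-1/4}$ |

The first row is a lower bound for every exchange method that accepts arbitrary violated indices and stops at its first complete answer. The table also shows the cost of having no constraint qualification, that is, of $\Lambda=\infty$. There is none in low dimension or for $k=1$. In high dimension with $k\ge2$, it is a fractional power of $\ln(1/\varepsilon)$.

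These results count oracle calls and leave out the cost of projections and centroids. The lower bounds use the oracle's freedom to return a constraint that is not the most violated one. The sharp dependence on $n$ and $\Lambda$ is proved for deterministic methods and fixed $k$ only. We do not know whether randomization can improve it.
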